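\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\P{\mathbb{P}}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\df}{def}

\begin{document}

\title{The List-Decoding Size of High-Degree Reed-Muller Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the list-decoding size and the weight distribution of the binary Reed-Muller code $RM(n,d)$ in two ranges: small distances in codes of high rate, and distances very close to $1/2$.

Put $r=n-d-1$, and let $m\le n$ be maximal with $\binom{m}{\le r}\le w$. Suppose that $r\ge\log^7 n$ and $2^{(2+\eta)r}\le w=o(2^n)$ for a fixed $\eta>0$. We prove that the number of codewords of Hamming weight at most $w$, and the largest number of codewords in a ball of radius $w$, are both $(2^m/w)^{(1+o(1))w}$.

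By duality we obtain the tail of the bias of a random polynomial. For every $d\ge1$ and $2^{-n/2}\le\epsilon\le1$, the fraction of degree $d$ polynomials with bias at least $\epsilon$ is $2^{-I}$, where $I$ is within a factor $2^{O(\log^6 n)}$ of
$$\min\Big\{\epsilon^2 2^n,\ \binom{\lfloor n-\log(1/\epsilon)\rfloor}{\le d}\Big\}.$$
This is informative once $d$ exceeds a fixed power of $\log n$. For $d$ linear in $n$, it determines the exponential scale of the bias at which the weight distribution stops being Gaussian.
\end{abstract}

\section{Introduction}

In list-decoding one is given a word and a radius, and must output every codeword within that radius. The first question about a code is then how long this list can be. When the given word is zero, the question is about the weight distribution of the code. For Reed-Muller codes this is an old problem; see Research Problem (15.1) in~\cite{MS}.

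The code $RM(n,d)$ consists of the functions $\F_2^n\to\F_2$ of degree at most $d$. Its dimension is $\binom{n}{\le d}=\sum_{i\le d}\binom ni$, and its dual is $RM(n,n-d-1)$. Throughout, $n\ge4$, $N=2^n$, logarithms are in base $2$, and $H$ is the binary entropy function.

\begin{dfn}[List-decoding size and accumulative weight distribution]
$L(\alpha)$ is the maximum, over $f:\F_2^n\to\F_2$, of the number of $p\in RM(n,d)$ that differ from $f$ in at most $\alpha N$ points. $A(\alpha)$ is the same count for $f=0$.
\end{dfn}

Following Kasami and Tokura~\cite{KT} and Gopalan, Klivans and Zuckerman~\cite{GKZ}, Kaufman and Lovett found the order of both exponents for constant degree.

\begin{thm}[\cite{KL}]
Fix $1\le\ell<d$ and $\epsilon>0$. For $2^{\ell-d-1}\le\alpha\le2^{\ell-d}-\epsilon$, both $A(\alpha)$ and $L(\alpha)$ are $2^{\Theta(n^\ell)}$.
\end{thm}

Their proof describes a codeword by a few of its derivatives. It was refined by Kaufman, Lovett and Porat~\cite{KLP}, by Abbe, Shpilka and Wigderson~\cite{ASW}, and by Sberlo and Shpilka~\cite{SS}. For $d=\gamma n$ the last of these gives
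$$\log A(2^{-\ell})=O_\gamma\Big(n^4+\ell\gamma^{\ell-1}\binom n{\le d}\Big).$$
When $\gamma>1/2$ this is no better than counting all the words in the ball. Samorodnitsky~\cite{Sam} obtained strong bounds by another method, for constant rate and constant $\alpha$.

\subsection{Weight distribution near one half}

Almost all codewords have relative weight close to $1/2$. In this range the natural quantity is the \emph{fraction} of the code that lies in a ball.

\begin{dfn}[Bias]
The bias of $f:\F_2^n\to\F_2$ is $\bias(f)=\E_x(-1)^{f(x)}$.
\end{dfn}

Let $p$ be uniform in $RM(n,d)$, with $d\le(1-\Omega(1))n$. Ben-Eliezer, Hod and Lovett~\cite{BHL} showed that $|\bias(p)|\le2^{-\Omega(n/d)}$ except with probability $2^{-\Omega(\binom n{\le d})}$. This was extended to odd prime fields in~\cite{BOY} and to weak sources in~\cite{AGMR}. For linear degree it only reaches constant bias, and the question of smaller bias was raised in~\cite{BOY}.

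For $d=\gamma n$ with $\gamma<1/2$, and for $\ell$ up to a small multiple of $n$, Sberlo and Shpilka~\cite{SS} bound the probability of bias $2^{-\ell}$ by $\exp(-2^{-O(\ell)}\binom n{\le d})$. They also prove a lower bound, and note a gap: their lower bound at bias $\epsilon$ roughly matches their upper bound at bias $\sqrt\epsilon$. A theorem of Rao and Sprumont~\cite{RS} on transitive codes gives $\exp(-\Omega(\epsilon^2\binom n{\le d}))$ for bias $\epsilon$.

\subsection{Our Results}

We write
$$Q=2^{C\log^6n},$$
where $C$ is a sufficiently large absolute constant.

A simple source of low-weight codewords is to take words supported on one $m$-dimensional subspace. In $RM(n,n-r-1)$ such words have to satisfy only $\binom m{\le r}$ parity checks. Our first result says that at high rate no ball contains many more codewords than this construction gives.

\begin{thm}[First main theorem -- list-decoding size]\label{thm:main1}
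Let $1\le r<n$ and $d=n-r-1$. For $t\ge1$, let $m(t)$ be the largest integer $m\le n$ with $\binom m{\le r}\le t$. There is an absolute constant $c>0$ such that for every integer $1\le w\le N$,
$$\Big(\frac{c\,2^{m(w)}}{w}\Big)^w\le A(w/N)\le L(w/N)\le\Big(\frac{Q\,2^{m(Qw)}}{w}\Big)^w.$$
\end{thm}

In a wide range the two sides agree, including the leading constant of the exponent.

\begin{cor}\label{cor:asym}
Fix $\eta>0$ and let $n\to\infty$. If $r\ge\log^7n$ and $2^{(2+\eta)r}\le w=o(N)$, then both $\log A(w/N)$ and $\log L(w/N)$ equal
$$(1+o(1))\,w\,\big(m(w)-\log w\big).$$
\end{cor}

For example, let $r=\rho n$ and $w=2^{\omega n}$, with constants $0<2\rho<\omega<H(\rho)$. Then the exponent is $(\mu-\omega+o(1))wn$, where $\mu\in(\omega,1)$ solves $\mu H(\rho/\mu)=\omega$. The volume of the ball gives $(1-\omega)wn$.

Our second result concerns weights near $1/2$. A polynomial can have bias $\epsilon$ by a Gaussian fluctuation, or by vanishing on a subspace of density about $\epsilon$. Up to a factor $Q$ in the exponent, there is no more likely way.

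\begin{thm}[Second main theorem -- weight distribution near $1/2$]\label{thm:main2}
Let $1\le d\le n$ and $2^{-n/2}\le\epsilon\le1$. Put
$$K_\epsilon=\binom{\lfloor\log(\epsilon N)\rfloor}{\le d},\qquad E=\min\{\epsilon^2N,\ K_\epsilon\}.$$
Then
$$2^{-12nE}\le\frac{A(\frac{1-\epsilon}2)}{|RM(n,d)|}\le\frac{L(\frac{1-\epsilon}2)}{|RM(n,d)|}\le2^{-E/Q}.$$
If moreover $\epsilon^2N\to\infty$ and $\epsilon^2N\le K_\epsilon/Q$, then both fractions equal $e^{-(1/2+o(1))\epsilon^2N}$, as for a uniformly random function.
\end{thm}

For $d=\gamma n$ and $\epsilon=2^{-\beta n}$, with constants $0<\gamma,\beta<1/2$, both fractions are therefore $\exp(-2^{(\kappa+o(1))n})$, where
$$\kappa=\min\Big\{1-2\beta,\ (1-\beta)\,H\big(\min\{\tfrac12,\tfrac{\gamma}{1-\beta}\}\big)\Big\}.$$
At this scale the theorem closes the gap in~\cite{SS}, for all biases down to $2^{-n/2}$. The upper bound also holds for weak sources.

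\begin{cor}[Extraction with small error]\label{cor:ext}
Let $1\le d\le n$, let $X$ be a random variable on $\F_2^n$ with min-entropy at least $b$, and let $2^{-b}\le\epsilon\le1$. Put $E=\min\{\epsilon^22^b,\binom{\lfloor b-\log(1/\epsilon)\rfloor}{\le d}\}$. Then $|\E_X(-1)^{p(X)}|<\epsilon$ for all but a $2^{1-E/Q}$ fraction of $p\in RM(n,d)$.
\end{cor}

These results have limits. Because of the factor $Q$, Theorem~\ref{thm:main2} improves on earlier bounds only when $d$ and $\log(1/\epsilon)$ exceed fixed powers of $\log n$. Theorem~\ref{thm:main1} does not give the asymptotics for $w$ below about $2^{2r}$, the square of the minimum distance. We have not optimized the power of $\log n$.

\subsection{Techniques}

View a word of weight $w$ as a $w\times n$ matrix whose rows are the points of its support. Deleting a column corresponds to taking a derivative. As in~\cite{KL}, we count words through their derivatives. We use a single chain of derivatives, and bound the number of ways to undo each one by adding a column.

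Consider the space of low-degree polynomials in the first $j$ columns, evaluated on the $w$ rows. Its dimension increases with $j$ and never exceeds $w$. So a typical new column increases it only slightly, and multiplication by that column nearly maps each degree into the next.

The main technical lemma (Lemma~\ref{lem:main}) says that few vectors can behave in this way. Given many of them, we extract a large linear space of them. Taking majorities of biased random elements of this space, we then approximate the indicator of a large independent set of rows. Multiplication by this indicator is far from respecting the degrees, which is a contradiction.

The lemma does not apply to sets of rows of very small rank. Those rows lie in a small algebraic closure, and can be described with $m$ bits each. This is the source of the term $2^m$.

Several ingredients are borrowed. The passage from bias to dual codewords through moments, and the use of parity checks that are linear in some columns once the others are fixed, appear in~\cite{BHL}. The bound on closures is due to Wei~\cite{Wei}. We also use dependent random choice (see~\cite{FS}) and amplification in the style of Valiant~\cite{Val}. Our splitting of the rows by rank is the principal partition of a matroid; a similar decomposition is used for code sparsification in~\cite{KPS}.

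\subsection{Generalized Reed-Muller Codes}

The counting argument works over every fixed finite field, with a larger power of $\log n$. The statement and the required changes are in Appendix~\ref{sec:GRM}.

\subsection{Organization}

Section~\ref{sec:list} treats the list-decoding size, and proves Theorem~\ref{thm:main1} and Corollary~\ref{cor:asym}. Section~\ref{sec:bias} treats weights near $1/2$, and proves Theorem~\ref{thm:main2} and Corollary~\ref{cor:ext}.

\section{List-decoding size of high-degree Reed-Muller codes}\label{sec:list}

The \emph{degree $r$ syndrome} of a tuple $(x_1,\dots,x_w)$ of points of $\F_2^n$ is the linear map $p\mapsto\sum_ip(x_i)$ on $RM(n,r)$. Two sets have the same syndrome exactly when their indicators differ by a word of $RM(n,n-r-1)$. So, for this code, $L(w/N)$ is the largest number of sets of size at most $w$ that share a syndrome. Theorem~\ref{thm:main1} follows from the next two statements.

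\begin{thm}[Upper bound on the number of tuples]\label{thm:tuples}
There is $Q_0=2^{O(\log^6n)}$ such that the following holds. Let $1\le r\le n$, $0\le m\le n$ and $Q_0w\le\binom m{\le r}$. Then at most $(Q_02^m)^w$ ordered tuples of $w$ distinct points of $\F_2^n$ have any given degree $r$ syndrome.
\end{thm}

We choose $C$ so that $Q\ge32nQ_0^2$.

\begin{lemma}[Lower bound on the accumulative weight]\label{lem:lower}
Let $1\le r<n$, $d=n-r-1$, $m\le n$ and $\binom m{\le r}\le w\le N$. Then $A(w/N)\ge(c2^m/w)^w$.
\end{lemma}

\begin{proof}
Put $M=2^m$. By taking $c\le1/4$ we may assume that $M>4w$. Then $w\ge m+1\ge2$. Let $h=\lfloor w/2\rfloor$, and choose two independent uniform $h$-subsets of a fixed $m$-dimensional subspace. Their syndromes take at most $2^w$ values, so they agree with probability at least $2^{-w}$.

Let $i$ be minimal with $(M/h)^i\ge2^{2w+1}$. The two sets share at least $i$ points with probability at most $2^w(h/M)^i\le2^{-w-1}$. Hence at least $2^{-w-1}\binom Mh^2$ pairs have equal syndromes and fewer than $i$ common points.

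The symmetric difference of such a pair is a codeword of Hamming weight $2h-2i'\le w$, with $i'<i$. Each such codeword arises from at most
$$2^w\binom M{i'}\le2^w(M/h)^{i'}e^h=2^{O(w)}$$
pairs. Finally, $\binom Mh^2\ge(M/w)^{w-1}\ge(M/2w)^w$, because $M\le2^w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main1}]
The lower bound is Lemma~\ref{lem:lower}. If $m(Qw)=n$, the upper bound follows from $\binom N{\le w}\le(eN/w)^w$. Otherwise, apply Theorem~\ref{thm:tuples} with $m=m(Qw)+1$ to each size $w'\le w$. Since $2^m\ge w$,
$$L(w/N)\le\sum_{w'\le w}\frac{(Q_02^m)^{w'}}{w'!}\le\Big(\frac{eQ_02^m}{w}\Big)^w,$$
which suffices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asym}]
Let $m=m(w)$. If $m=n$, compare Lemma~\ref{lem:lower} with $(eN/w)^w$. Otherwise $w<\binom{m+1}{\le r}\le2^{m+1}$, so $m+1>(2+\eta)r$ and $\log w<(m+1)H(1/(2+\eta))$. Thus $m-\log w=\Omega(m)$, while $\log Q=o(r)=o(m)$.

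For $j\ge r$ we have $\binom{j+1}{\le r}\ge(1+\frac r{j+1})\binom j{\le r}$. This gives $m(Qw)-m=O(m\log Q/r)=o(m)$, and Theorem~\ref{thm:main1} completes the proof.
\end{proof}

The rest of the section proves Theorem~\ref{thm:tuples}. Products of vectors are taken coordinatewise. For $B\subseteq U$, we identify $\F_2^B$ with the vectors of $\F_2^U$ supported on $B$. Fix $k$ to be the least power of two with $k\ge256\log n$.

\begin{dfn}[Defect]
Given subspaces $V_0\subseteq\dots\subseteq V_k\subseteq\F_2^U$, the defect of $u\in\F_2^U$ is
$$\df(u)=\sum_{i=0}^{k-1}\dim\big((uV_i+V_{i+1})/V_{i+1}\big).$$
\end{dfn}

\begin{lemma}[Main technical lemma]\label{lem:main}
Let $V_0\subseteq\dots\subseteq V_k\subseteq\F_2^U$, let $1/(2n^2)\le\theta\le1$, and let $\Delta\ge0$ be an integer. Let $\mathcal U\subseteq\F_2^U$ be a set of vectors of defect at most $\Delta$. Assume that:
\begin{enumerate}[(a)]
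\item some subspace $W$ of vectors of defect zero contains the all-one vector and separates the points of $U$;
\item $\dim(V_0|_B)\ge\theta|B|$ for every $B\subseteq U$;
\item either $\mathcal U$ lies in a coset of $V_k^\perp$, or $\dim(V_k\cap\F_2^B)\le|B|/2$ for every $B\subseteq U$.
\end{enumerate}
Then $\log|\mathcal U|=O\big(\Delta\,\theta^{-1}\log^4n+|U|/n\big)$.
\end{lemma}

We also need the following known fact. The \emph{degree $e$ rank} of a set $Y\subseteq\F_2^j$ is the dimension of the restriction to $Y$ of the polynomials of degree at most $e$.

\begin{lemma}[Wei~\cite{Wei}; see also~\cite{KS,BHL}]\label{lem:wei}
A subset of $\F_2^j$ with at least $2^m$ points has degree $e$ rank at least $\binom m{\le e}$.
\end{lemma}

The \emph{degree $e$ closure} of $Y$ is the common zero set of the polynomials of degree at most $e$ that vanish on $Y$. It has the same rank as $Y$. So if this rank is less than $\binom m{\le e}$, the closure has fewer than $2^m$ points.

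\begin{proof}[Proof of Theorem~\ref{thm:tuples}]
Assume $w\ge1$. Put
$$J=\lceil2\log n\rceil,\qquad e_a=r-1-ak\quad(0\le a\le J),\qquad j_0=m+\lceil\log n\rceil.$$
We may assume that $j_0<n$, since otherwise the bound $N^w$ suffices. Take $Q_0>(n+1)^{Jk+1}$. As $\binom m{\le e}\le(n+1)\binom m{\le e-1}$ for $e\ge1$, the hypothesis gives $e_J\ge0$ and $w\le\binom m{\le e_J}\le2^m$.

\medskip\noindent\emph{Step 1: separating the points.}
Call a tuple \emph{separated} if its points are already distinct on the first $j_0$ coordinates. Apply a uniformly random invertible linear map to a tuple of $w$ distinct points. The expected number of points that agree with another point on the first $j_0$ coordinates is at most $w^22^{-j_0}\le w/n$. So there is one map for which at least half of our tuples have at most $2w/n$ such points. The transformed tuples still share a syndrome.

The positions and values of the colliding points can be recorded with $3w$ bits. The remaining points form a separated tuple with a known syndrome. It therefore suffices to encode a separated tuple with a given syndrome, of any length $w\le\binom m{\le e_J}$, using $w(m+O(\log^6n))$ bits.

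\medskip\noindent\emph{Step 2: splitting by rank.}
Fix such a tuple $(x_1,\dots,x_w)$. For $S\subseteq[w]$, let $P_{j,e}(S)\subseteq\F_2^S$ be the space of vectors $(p(x_i))_{i\in S}$, where $p$ has degree at most $e$ and depends only on the first $j$ variables. Let $\rho_{j,e}(S)$ be its dimension. This is a submodular function of $S$. For $T\subseteq S$, the difference $\rho_{j,e}(S)-\rho_{j,e}(T)$ is the dimension of the subspace of $P_{j,e}(S)$ that vanishes on $T$. Hence
\begin{equation}\label{eq:mono}
\rho_{j,e}(S)-\rho_{j,e}(T)\text{ is nondecreasing in $j$ and in $e$.}
\end{equation}

For $j_0\le j\le n$ put $S_{j,0}=[w]$. For $1\le a\le J$, let $S_{j,a}$ be the smallest minimizer of the submodular function
$$\phi_{j,a}(S)=2^a\rho_{j,e_a}(S)-|S|.$$
It exists because minimizers are closed under intersection. For all $0\le a\le J$ we have
\begin{align}
\rho_{j,e_a}(S_{j,a})-\rho_{j,e_a}(S_{j,a}\setminus B)&\le2^{-a}|B| &&\text{if }B\subseteq S_{j,a},\label{eq:in}\\
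\rho_{j,e_a}(T\cup B)-\rho_{j,e_a}(T)&\ge2^{-a}|B| &&\text{if }T\subseteq S_{j,a}\text{ and }B\cap S_{j,a}=\emptyset.\label{eq:out}
\end{align}
For $a=0$ these are trivial. For $a\ge1$ they follow from minimality, together with submodularity in~\eqref{eq:out}.

Also, $S_{j+1,a}\subseteq S_{j,a}$. Indeed, let $a\ge1$, $S=S_{j,a}$ and $S'=S_{j+1,a}$. By~\eqref{eq:mono} and submodularity,
$$\phi_{j+1,a}(S')-\phi_{j+1,a}(S\cap S')\ge\phi_{j,a}(S')-\phi_{j,a}(S\cap S')\ge\phi_{j,a}(S\cup S')-\phi_{j,a}(S)\ge0.$$
So $S\cap S'$ minimizes $\phi_{j+1,a}$, and hence $S'\subseteq S$.

For $j_0\le j<n$ and $0\le a<J$ define
$$\Delta_{j,a}=\sum_{e_{a+1}<e\le e_a}\big(\rho_{j+1,e}(S_{j+1,a})-\rho_{j,e}(S_{j+1,a})\big).$$
We claim that
\begin{equation}\label{eq:budget}
\sum_j\Delta_{j,a}\le k2^{-a}w.
\end{equation}
Fix $e\le e_a$ and write $S_j=S_{j,a}$. Telescoping, and then using \eqref{eq:mono} and~\eqref{eq:in}, we get
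\begin{align*}
\sum_j\big(\rho_{j+1,e}(S_{j+1})-\rho_{j,e}(S_{j+1})\big)
&\le\rho_{n,e}(S_n)+\sum_j\big(\rho_{j,e}(S_j)-\rho_{j,e}(S_{j+1})\big)\\
&\le2^{-a}|S_n|+2^{-a}\sum_j|S_j\setminus S_{j+1}|\ \le\ 2^{-a}w.
\end{align*}
Summing over the $k$ values of $e$ proves~\eqref{eq:budget}.

The encoding begins with all the sets $S_{j,a}$ and all the numbers $\Delta_{j,a}$. The sets decrease with $j$, so they have at most $(n+2)^{Jw}$ possibilities. By~\eqref{eq:budget}, the numbers have at most $(n+1)^{Jkw}$ possibilities. This costs $O(w\log^3n)$ bits.

\medskip\noindent\emph{Step 3: the points of very small rank.}
By~\eqref{eq:in}, $\rho_{j,e_J}(S_{j,J})\le w/n^2$. So for each $j$ there is a set $Y_j\subseteq\F_2^j$ of at most $w/n^2$ points whose degree $e_J$ closure contains the $j$-bit prefix of $x_i$ for every $i\in S_{j,J}$. Recording all the sets $Y_j$ costs $O(w)$ bits. By Lemma~\ref{lem:wei}, each of the closures has fewer than $2^m$ points.

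For each $i\in S_{j_0,J}$, take the last $j$ with $i\in S_{j,J}$, and specify the $j$-bit prefix of $x_i$ within the closure of $Y_j$. For every other $i$, write down the $j_0$-bit prefix of $x_i$. This costs at most $j_0w$ bits. The decoder now knows the first $j_0$ coordinates of all the points. It also knows coordinate $j$ of $x_i$ whenever $i\in S_{j,J}$.

\medskip\noindent\emph{Step 4: the remaining coordinates.}
Suppose that the first $j\ge j_0$ coordinates of all the points are known. Let $u\in\F_2^w$ be the column of $(j+1)$st coordinates. Its entries on $S_{j+1,J}$ are known from Step~3. We write down its entries on $\bigcup_a(S_{j,a}\setminus S_{j+1,a})$ explicitly. Over all $j$, this costs at most $Jw$ bits.

Consider any other index, and take the largest $a$ for which it belongs to $S_{j+1,a}$. Then $a<J$, and the index lies in $S_{j+1,a}\setminus S_{j,a+1}$. So it remains to encode $u|_U$ for each $0\le a<J$, where
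$$S=S_{j+1,a},\qquad T=S\cap S_{j,a+1},\qquad U=S\setminus T.$$
For $0\le i\le k$ let
$$V_i=\{v|_U:\ v\in P_{j,\,e_{a+1}+i}(S),\ v|_T=0\}.$$
The decoder knows these spaces. Since $uP_{j,e-1}(S)\subseteq P_{j+1,e}(S)$, multiplication by $u$ maps a subspace of $P_{j,e-1}(S)$ of codimension at most $\rho_{j+1,e}(S)-\rho_{j,e}(S)$ into $P_{j,e}(S)$. It also preserves vanishing on $T$. Hence $\df(u|_U)\le\Delta_{j,a}$. We check the hypotheses of Lemma~\ref{lem:main}.
\begin{enumerate}[(a)]
\item Let $W$ consist of the affine functions of the first $j$ coordinates. These have defect zero. They separate points because the tuple is separated.
\item By~\eqref{eq:out} at level $a+1$, we may take $\theta=2^{-a-1}\ge1/(2n^2)$.
\item If $a=0$, then $V_k$ comes from polynomials of degree at most $r-1$ that vanish on $T=[w]\setminus U$. The syndrome determines their inner products with $u$, so $u|_U$ lies in a known coset of $V_k^\perp$. If $a\ge1$, then by \eqref{eq:mono} and~\eqref{eq:in},
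$$\dim(V_k\cap\F_2^B)=\rho_{j,e_a}(S)-\rho_{j,e_a}(S\setminus B)\le\rho_{j+1,e_a}(S)-\rho_{j+1,e_a}(S\setminus B)\le|B|/2.$$
\end{enumerate}
Thus $u|_U$ belongs to a known set whose size has logarithm $O(2^a\Delta_{j,a}\log^4n+w/n)$. By~\eqref{eq:budget}, these costs sum over all $j$ and $a$ to $O(Jkw\log^4n)=O(w\log^6n)$. The whole encoding has length $w(m+O(\log^6n))$, as required.
\end{proof}

\subsection{Proof of the main technical lemma: Lemma~\ref{lem:main}}

Assume that $U$ is nonempty. Let $Z=V_k^\perp$ in the first case of~(c), and $Z=\F_2^U$ in the second. We first treat linear families.

\begin{claim}\label{clm:linear}
If every vector of a subspace $D\subseteq Z$ has defect at most $t$, then
$$\dim D\le2k^3t/\theta+|U|/n.$$
\end{claim}

\begin{proof}
For $g\in\F_2^U$ and $1\le h\le k$ put
$$\|g\|_h=\max_{0\le i\le k-h}\dim\big((gV_i+V_{i+h})/V_{i+h}\big).$$
Then $\|g\|_1\le\df(g)$, and $\|g\|_h$ is at most the Hamming weight of $g$. Moreover,
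\begin{equation}\label{eq:rules}
\|g+g'\|_h\le\|g\|_h+\|g'\|_h,\qquad\|gg'\|_{h+h'}\le\|g\|_h+\|g'\|_{h'}\quad(h+h'\le k).
\end{equation}
For the second inequality, let $v\in V_i$. At most $\|g\|_h$ linear conditions on $v$ ensure that $gv\in V_{i+h}$, and at most $\|g'\|_{h'}$ further conditions ensure that $g'gv\in V_{i+h+h'}$.

Let $I_0$ be an information set of $D$, that is, a set of $\dim D$ coordinates on which $D$ takes all values. By~(b), there is $B\subseteq I_0$ with $|B|\ge\theta\dim D$ and $V_0|_B=\F_2^B$. Thus $1_BV_0=\F_2^B$.

In both cases of~(c) we have $\dim(V_k\cap\F_2^B)\le|B|/2$. Indeed, in the first case this intersection is zero, since it is orthogonal to $D|_B=\F_2^B$. Therefore
\begin{equation}\label{eq:far}
\|1_B\|_k\ge|B|/2.
\end{equation}

We now approximate $1_B$ by a vector $g$ for which $\|g\|_k$ is small. Every vector of $D^+=D+W$ has defect at most $t$. By~(a), the coordinates of $U$ are distinct nonzero linear functionals on $D^+$. Extend $I_0$ to an information set $I$ of $D^+$. Choose $u\in D^+$ by setting its coordinates on $I$ independently: those in $B$ equal $1$ with probability $3/4$, and the others are uniform.

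A coordinate outside $B$ is the sum of a nonempty set of coordinates from $I$, and this set is not a single element of $B$. So the sum involves a uniform bit or at least two biased bits. In either case it equals $1$ with probability at most $5/8$.

Let $g_1$ be the product of two independent copies of $u$. A coordinate of $g_1$ equals $1$ with probability $9/16$ on $B$, and with probability at most $25/64<7/16$ outside $B$. So each coordinate differs from that of $1_B$ with probability at most $\pi_1=7/16$.

Let $g_{s+1}=gg'+g'g''+g''g$ be the majority of three independent copies $g,g',g''$ of $g_s$. Its error probability at each coordinate is at most $\pi_{s+1}=3\pi_s^2-2\pi_s^3$. A direct calculation gives $\pi_6<1/6$. Since $3\pi_{s+1}\le(3\pi_s)^2$, for $s=\log k$ we obtain $\pi_s\le2^{-k/64}\le n^{-4}$.

By~\eqref{eq:rules}, we always have $\|g_s\|_{2^s}\le6^st$. Hence some $g$ with $\|g\|_k\le k^3t$ differs from $1_B$ in at most $|U|/n^4$ coordinates. Together with~\eqref{eq:far}, this gives
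$$\tfrac12\theta\dim D\le\|1_B\|_k\le k^3t+|U|/n^4.$$
The claim follows, as $\theta\ge1/(2n^2)$ and $n\ge4$.
\end{proof}

The next lemma passes from linear families to arbitrary ones. It is proved in Subsection~\ref{sub:lin}.

\begin{lemma}[Linearization]\label{lem:lin}
Let $u\mapsto M_u$ be a linear map from an $\F_2$-space $Z$ to a space of matrices. Let $\Lambda\ge1$ be an integer, let $\xi>0$, and suppose that $\dim Z\le n\xi$. Assume that for every real $t\ge0$, each subspace on which all ranks are at most $t$ has dimension at most $\Lambda t+\xi$. Then for every integer $\Delta\ge0$,
$$\log|\{u\in Z:\operatorname{rank}M_u\le\Delta\}|\le4\xi+O(\Lambda\Delta\log n).$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
The defect of $u$ is the rank of multiplication by $u$, viewed as a map
$$\bigoplus_{i<k}V_i\longrightarrow\bigoplus_{i<k}\F_2^U/V_{i+1}.$$
This map depends linearly on $u$. After subtracting one member of $\mathcal U$ from all members, they lie in $Z$ and have defect at most $2\Delta$. By Claim~\ref{clm:linear}, we may apply Lemma~\ref{lem:lin} with $\Lambda=\lceil2k^3/\theta\rceil$ and $\xi=|U|/n$. This gives the stated bound.
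\end{proof}

\subsection{Proof of the linearization lemma: Lemma~\ref{lem:lin}}\label{sub:lin}

\begin{proof}
Let $\mathcal U$ be the set being counted. If $\Delta=0$ it is a subspace, and the hypothesis applies directly. So let $\Delta\ge1$, and put $\ell=12\Lambda$.

Suppose that $D\subseteq Z$ has dimension $z>\max\{4\xi,\ell\Delta\}$. We find a subspace $D'\subseteq D$ with
\begin{equation}\label{eq:halve}
\dim D'\le z/2,\qquad|\mathcal U\cap D'|\ge2^{-\ell\Delta-1}|\mathcal U\cap D|.
\end{equation}
Choose independent uniform vectors $b_1,\dots,b_\ell$, and let
$$D'=\{u\in D:M_ub_1=\dots=M_ub_\ell=0\}.$$
An element of rank $t$ belongs to $D'$ with probability $2^{-\ell t}$. Hence $\E|\mathcal U\cap D'|\ge2^{-\ell\Delta}|\mathcal U\cap D|$.

The probability that $D'$ contains an element of rank greater than $z/(4\Lambda)$ is at most $2^z2^{-3z}\le2^{-\ell\Delta-1}$. So some outcome contains no such element and satisfies the second inequality in~\eqref{eq:halve}. For this outcome the hypothesis gives $\dim D'\le z/4+\xi\le z/2$.

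Start from $D=Z$ and repeat. After at most $\log n$ steps, the dimension is at most $\max\{4\xi,\ell\Delta\}$. Thus $\log|\mathcal U|\le4\xi+\ell\Delta+(\ell\Delta+1)\log n$.
\end{proof}

\section{Weight distribution of Reed-Muller codes near one half}\label{sec:bias}

We now apply Theorem~\ref{thm:tuples} with $r=d$ to bound the moments of the bias. In this section $p$ is uniform in $RM(n,d)$, $G$ is a standard Gaussian, and $\|Y\|_{L^s}=(\E|Y|^s)^{1/s}$.

\begin{thm}[Upper bound on moments and tails]\label{thm:moment}
Let $1\le d\le n$, and let $a:\F_2^n\to[-1,1]$ be nonzero. Put
$$F=\sum_xa(x)(-1)^{p(x)},\qquad\sigma^2=\sum_xa(x)^2.$$
Let $1\le t\le N$ and $K=\binom{\lfloor\log t\rfloor}{\le d}$. For every even $s$ with $2\le s\le16K/Q$,
\begin{equation}\label{eq:moment}
\|F\|_{L^s}\le t/n+\sigma\|G\|_{L^s}.
\end{equation}
Moreover, $\P[F\ge t]\le2^{-\min\{t^2/\sigma^2,\,K\}/Q}$.
\end{thm}

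\begin{proof}
Suppose that such an $s$ exists. Then $2^{\lfloor\log t\rfloor}\ge K\ge4nQ_0^2$, so $m=\lfloor\log t\rfloor-\lceil\log(nQ_0)\rceil$ is nonnegative. Removing a variable reduces $\binom{\cdot}{\le d}$ by a factor of at most two. Hence
$$\binom m{\le d}\ge\frac K{2nQ_0}\ge Q_0s.$$
Put $M=Q_02^m\le t/n$.

The moment $\E F^s$ is the sum of $\prod_ia(x_i)$ over the $s$-tuples whose degree $d$ syndrome is zero. In such a tuple, remove pairs of equal entries until the remaining entries are distinct. The remaining tuple still has syndrome zero, so Theorem~\ref{thm:tuples} applies to it. Summing over the number $i$ of removed pairs and over their positions,
$$\E F^s\le\sum_i\binom s{2i}(2i-1)!!\,\sigma^{2i}M^{s-2i}=\E(M+\sigma G)^s.$$
This proves~\eqref{eq:moment}.

Let $E=\min\{t^2/\sigma^2,K\}$. The symmetry $p\mapsto p+1$ gives $\P[F\ge t]\le1/2$, so we may assume that $E>Q$. Choose an even $s$ with $E/Q\le s\le16E/Q$. Since $\|G\|_{L^s}\le\sqrt s$ and $Q\ge256$, inequality~\eqref{eq:moment} gives $\|F\|_{L^s}\le t/2$. By Markov's inequality, $\P[F\ge t]\le2^{-s}$.
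\end{proof}

Corollary~\ref{cor:ext} is the case $a(x)=2^b\,\P[X=x]$ and $t=\epsilon2^b$, where $\sigma^2\le2^b$.

\begin{proof}[Proof of Theorem~\ref{thm:main2}]
For the upper bound, apply Theorem~\ref{thm:moment} with $t=\epsilon N$ and $a=(-1)^f$, where $f$ is the center of the ball.

For the lower bounds take $a=1$, so that $F=N\bias(p)$. Write $\tau=\epsilon^2N$ and $\Pi=\P[F\ge\epsilon N]$.

\medskip\noindent\emph{Vanishing on a subspace.}
Let $m=\min\{n,\lfloor\log(\epsilon N)\rfloor+2\}$. The polynomial $p$ vanishes on a fixed $m$-dimensional subspace with probability at least $2^{-4K_\epsilon}$. Condition on this event. If $m=n$, the bias is $1$. Otherwise each value outside the subspace is uniform, so the expected bias is $2^{m-n}\ge2\epsilon$. In both cases the bias is at least $\epsilon$ with conditional probability at least $\epsilon$. Hence
$$\Pi\ge\epsilon2^{-4K_\epsilon}\ge2^{-12nK_\epsilon}.$$

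\medskip\noindent\emph{Gaussian fluctuations.}
For even $s\le N$, counting only the tuples made of $s/2$ distinct pairs gives
\begin{equation}\label{eq:pairs}
\E F^s\ge(s-1)!!\,(N-s/2)^{s/2}\ge\big(s(N-s/2)/e\big)^{s/2}.
\end{equation}
If $24\tau>N$, then $\Pi\ge2^{-N}\ge2^{-12n\tau}$. Otherwise take an even $s\in[22\tau,24\tau]$. By~\eqref{eq:pairs},
$$(2\epsilon N)^s\le\E F^s\le(\epsilon N)^s+2\Pi N^s.$$
So $\Pi\ge\epsilon^s\ge2^{-12n\tau}$. Together with the previous bound, this gives $\Pi\ge2^{-12nE}$.

\medskip\noindent\emph{The Gaussian range.}
Suppose that $\tau\to\infty$ and $\tau\le K_\epsilon/Q$. In particular $\tau=o(N)$. Put $Y=|F|/(\epsilon N)$ and $\psi(\lambda)=\frac\lambda2\ln\frac\lambda e$. For fixed $0<\lambda<16$ and even $s=(\lambda+o(1))\tau$, inequalities \eqref{eq:moment} and~\eqref{eq:pairs} give
\begin{equation}\label{eq:psi}
\E Y^s=e^{(\psi(\lambda)+o(1))\tau}.
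\end{equation}
The upper bound in~\eqref{eq:psi} holds for every center $f$. Markov's inequality with $\lambda=1$ therefore bounds both fractions by $e^{-(1/2+o(1))\tau}$.

For the converse, fix $1<\lambda<2$ and tilt the distribution of $p$ by $Y^s/\E Y^s$. Markov's inequality and~\eqref{eq:psi}, applied at values just above and just below $\lambda$, show that under the tilted distribution $\ln Y$ tends in probability to $\psi'(\lambda)=\frac12\ln\lambda>0$. Undoing the tilt,
$$2\Pi=\P[Y\ge1]\ge e^{(\psi(\lambda)-\lambda\psi'(\lambda)-o(1))\tau}=e^{-(\lambda/2+o(1))\tau}.$$
Letting $\lambda$ decrease to $1$ completes the proof.
\end{proof}

\appendix
\section{Generalized Reed-Muller codes}\label{sec:GRM}

Fix a prime power $q$. Let $GRM_q(n,r)$ be the code of functions $\F_q^n\to\F_q$ of degree at most $r$, and let $K_r(n)$ be its dimension. For $r<n(q-1)$, its dual is $\mathcal C=GRM_q(n,n(q-1)-r-1)$.

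\begin{thm}
There is a constant $C_q$ such that the following holds with $Q_q=2^{(\log n)^{C_q}}$. Let $1\le r<n(q-1)$, $m\le n$ and $w\ge1$.
\begin{itemize}
\item If $K_r(m)\le w\le q^m$, then some Hamming ball of radius $w$ contains at least $(q^{m-1}/w)^w$ words of $\mathcal C$.
\item If $Q_qw\le K_r(m)$, then every Hamming ball of radius $w$ contains at most $(Q_qq^m/w)^w$ words of $\mathcal C$.
\end{itemize}
\end{thm}

\begin{proof}
The $\binom{q^m}w$ indicators of $w$-subsets of an $m$-dimensional subspace have at most $q^w$ syndromes. This gives the first item.

For the second, fix the nonzero values $y=(y_1,\dots,y_w)$ of the error word, at a cost of $O_q(w)$ bits. Then count the tuples of positions as in Theorem~\ref{thm:tuples}, with the following changes.

A coordinate of a point now costs $\log q$ bits. We still have $K_e(m)\le(n+1)K_{e-1}(m)$. Lemma~\ref{lem:wei} is replaced by the fact that $q^m$ points have degree $e$ rank at least $K_e(m)$; see~\cite{HP,BOY}. In Step~4 with $a=0$, the column lies in a known coset of $(yV_k)^\perp$. As $y$ has no zero entry, \eqref{eq:far} follows as before. Lemma~\ref{lem:lin} has the same proof, with survival probability $q^{-\ell t}$.

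In Claim~\ref{clm:linear}, hypothesis~(a) makes the coordinate functionals on $D^+$ nonzero and pairwise nonproportional. Let each coordinate in $B$ be set to zero with probability $1/2$, and be uniform otherwise. Let the coordinates in $I\setminus B$ be uniform. Then $\P[u(x)=0]-1/q$ equals $(1-1/q)/2$ for $x\in B$, and is at most $(1-1/q)/4$ for $x\notin B$.

Thresholding the number of zeros among $O_q(1)$ independent copies gives a $\{0,1\}$-valued vector $g_1$ with error at most $1/6$ at each coordinate. It is a polynomial of size $O_q(1)$ in these copies, so $\|g_1\|_h=O_q(t)$ for some $h=O_q(1)$. The majority of three $\{0,1\}$-valued vectors is $gg'+g'g''+g''g-2gg'g''$. Each round therefore multiplies $h$ by $3$ and the bound on $\|\cdot\|_h$ by $9$. After $\log\log n+O(1)$ rounds the error is at most $n^{-4}$.

Take $k$ to be the final value of $h$. Then $k$ and all the losses are $(\log n)^{O_q(1)}$. Summing over the weights up to $w$, as in the proof of Theorem~\ref{thm:main1}, gives the second item.
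\end{proof}

\end{document}
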